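\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\EW}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hil}{\mathscr H}
\newcommand{\hh}{\mathfrak h}
\newcommand{\kk}{\mathfrak k}
\newcommand{\nn}{\mathsf n}
\newcommand{\bb}{\mathsf b}
\newcommand{\cc}{\mathsf c}
\newcommand{\BB}{\mathbf B}
\newcommand{\Act}{\mathcal A}
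\newcommand{\Ent}{\mathcal R}
\newcommand{\Con}{\mathcal C}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{A Large Deviation Principle for the Records of Mean-Field Quantum Filtering, with Interaction through the Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a full large deviation principle for the empirical measure of the measurement records of $N$ continuously observed quantum particles with mean-field interaction, started from a state $\gamma_0^{\otimes N}$. There are finitely many bounded coupling operators, and one structural condition is imposed: the pair interaction is built from self-adjoint operators in the span of the coupling operators and the identity. Channels that are never read count towards this span, so in finite dimension every model satisfies the condition after the addition of arbitrarily weak unobserved noise. The finite horizon and the strength of the interaction are arbitrary. The rate function is a min--max, over contours of \emph{complex} mean fields, of a quadratic action plus a one-particle relative entropy. For every bounded exponential tilt, the limiting cumulant generating function is attained at a solution of a complex Hartree equation. When that solution is unique, as it is for small tilts, the tilted records are chaotic and, if all channels are read, the final conditional state of a tagged particle is asymptotically that of a one-particle filter with a complex mean field. One example exhibits a dynamical phase transition, and another shows that the formula can fail without the structural condition.
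\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{The problem}

Consider $N$ quantum particles with Hamiltonian $\sum_jH_j+N^{-1}\sum_{j<l}A_{jl}$, each coupled to its own detectors through operators $L_1,\dots,L_r$. Kolokoltsov \cite{KolLLN,KolSurvey} proved the law of large numbers for this system: the conditional state of each particle approaches a one-particle Belavkin filter in the Hartree--Lindblad mean field. For particles in $\R^3$ see \cite{dBGH}, and for mixed states and inefficient detectors see \cite{Guo}. Kar \cite{Kar} studied the fluctuations of order $N^{-1/2}$ in finite dimension. He proved tightness, derived the equations satisfied by the limit points, and bounded a small exponential moment of the number of particles that have left their reference filters.

That last estimate shows that a macroscopic departure from the mean-field picture has exponentially small probability. We ask for the exponent. If $X_j$ is the record of particle $j$ on $[0,T]$, does
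\[
\mu_N:=\frac1N\sum_{j=1}^N\delta_{X_j}
\]
satisfy a large deviation principle, with which rate function, and what does the filter look like on the rare records? For classical interacting diffusions the first two questions are answered by the theory of Dawson and G\"artner \cite{DG}, in which the interaction is removed by a positive change of measure. In the quantum problem it is removed by a complex weight on amplitudes. The resulting cancellations are exponentially large, so that even the existence of an exponential rate is in doubt.

The closest rigorous results concern closed Bose gases. Kirkpatrick, Rademacher and Schlein \cite{KRS} obtained an upper bound for small deviations of a one-particle observable. Rademacher and Seiringer \cite{RS} obtained upper and lower bounds that agree to leading order near the mean. Large deviations of records have mostly been studied for a fixed system as $T\to\infty$ \cite{GL,vHG}, and numerically for many-body systems \cite{Cea}. In physics, large open systems are treated by formal saddle points of Keldysh path integrals \cite{SBD}. We know of no earlier full large deviation principle as $N\to\infty$ for the model above.

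\subsection{What the rate function is}

We take the initial state $\gamma_0^{\otimes N}$ and bounded $L_1,\dots,L_r$, and we assume
\begin{equation}\label{eq:N}
A=\sum_{\alpha=1}^sg_\alpha V_\alpha\otimes V_\alpha,\qquad g_\alpha\in\R\setminus\{0\},\qquad V_\alpha=V_\alpha^\ast\in\operatorname{span}_\C\{1,L_1,\dots,L_r\}.\tag{N}
\end{equation}
This corresponds to the classical requirement that the interaction drift lie in the range of the diffusion matrix. It holds for the transverse-field Curie--Weiss model with $\sigma_z$ monitored at any positive rate. It also holds for every finite-dimensional model once arbitrarily weak unobserved noise is added. No smallness is required of $A$ or of $T$.

For a complex field $h=(h_\alpha(t))$, run the linear one-particle filter with the Hamiltonian $H+\sum_\alpha h_\alpha(t)V_\alpha$. Its squared norm defines a finite measure $\nu_h$ on records, which is a probability when $h$ is real. Theorem \ref{thm:main} states that, under the assumptions just listed, $\mu_N$ satisfies the large deviation principle with speed $N$ and good rate function
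\begin{equation}\label{eq:intro-rate}
I(\mu)=\sup_{\Con}\ \inf_{h\in\Con}\Big\{\sum_\alpha\frac1{g_\alpha}\Im\int_0^Th_\alpha(t)^2\,dt+\int\log\frac{d\mu}{d\nu_h}\,d\mu\Big\}.
\end{equation}
The supremum runs over the deformations $\Con$ of a Gaussian integration contour, defined in Section \ref{ssec:contours}. The same theorem covers photon counting, inefficient detection and measurements made at time $T$.

Theorem \ref{thm:instanton} describes the system after its law is tilted by $\exp\sum_jf(X_j)$, with $f$ bounded. The exponential rate of the normalising constant is always attained at a self-consistent complex field, which we call an instanton. If only one instanton attains it, which is so for small $f$, then propagation of chaos holds under the tilt with this field in place of the Hartree--Lindblad one.

\subsection{Method}

A particle and its record together form one vector of a larger Hilbert space $\hh$. The unnormalised $N$-particle filter is then a Gaussian average of tensor powers, $\chi^N=\EW\,\xi^{\otimes N}$. This is the Hubbard--Stratonovich transformation, in the stochastic form used for closed Bose gases in \cite{CCD}. The probabilities we need are weighted norms of $\chi^N$.

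With finitely many Gaussian variables such a norm can be evaluated by Morse theory. The use of descending cells in complex integrals is classical \cite{Pham}, and so is the homological min--max of a function that is quadratic at infinity \cite{Viterbo}. We apply both to the logarithm of the norm of a vector-valued integrand.

Two difficulties remain. Critical points might escape to infinity, and truncating the Gaussian field might create or destroy an exponential cancellation. Condition \eqref{eq:N} removes both, because it turns a derivative with respect to the mean field into an annihilation operator acting on the record. This gives a sublinear bound on a gradient (Lemma \ref{lem:height}). It also gives the main estimate of the paper, Lemma \ref{lem:lowchaos}: the Wiener chaoses of $\xi^{\otimes N}$ of order at most $\eps N$ are controlled by the mean of $\xi^{\otimes N}$, although that mean is the result of cancellations.

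\subsection{Contents}

Sections \ref{sec:model} and \ref{sec:objects} introduce the model, the complex fields and the contours. Section \ref{sec:exact} gives the Gaussian representation, and Section \ref{sec:stability} shows that it can be truncated. Section \ref{sec:saddle} computes the weighted norms. Section \ref{sec:ldp} proves the large deviation principle and Section \ref{sec:instanton} treats the tilted system. Section \ref{sec:examples} contains two examples, and Section \ref{sec:status} lists what is left open.

\section{The model, notation, and standing facts}\label{sec:model}

\subsection{The $N$-particle dynamics}

\begin{assumption}[Standing hypotheses]\label{ass}
The Hilbert space $\Hil$ is separable, $H$ is self-adjoint and possibly unbounded, $L_1,\dots,L_r$ are bounded, and $A$ satisfies \eqref{eq:N}. The horizon $T$ is finite, and the initial state is $\gamma_0^{\otimes N}$ for a density operator $\gamma_0$.
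\end{assumption}

Replacing $\Hil$ by $\Hil\otimes\Hil$, with all operators acting on the first factor, we may suppose that $\gamma_0=|\psi_0\rangle\langle\psi_0|$. Put $K:=-iH-\frac12\sum_aL_a^\ast L_a$. Let $\Q$ be Wiener measure on $\Omega=C([0,T];\R^r)$ and let $Y_1,\dots,Y_N$ be independent with law $\Q$. The linear Belavkin equation is
\begin{equation}\label{eq:linear}
d\chi_t=\Big(\sum_jK_j-\frac iN\sum_{j<l}A_{jl}\Big)\chi_t\,dt+\sum_{j,a}L_{a,j}\,\chi_t\,dY_{a,j}(t),\qquad\chi_0=\psi_0^{\otimes N}.
\end{equation}
Equations are meant in the mild sense. Conjugation by $e^{itH}$ removes $H$ and leaves bounded, strongly continuous coefficients, and It\^o's formula is always applied in that picture. Set
\[
\hh:=L^2(\Omega,\Q;\Hil),\qquad\chi^N:=\chi_T\in\hh^{\otimes N}.
\]
This is a symmetric unit vector. The physical law of the homodyne records is $\|\chi^N(Y)\|^2\,\Q^{\otimes N}(dY)$, and the conditional state $\Gamma_T$ is the projection onto $\chi^N(Y)$; see \cite{KolSurvey}. Its first marginal is written $\Gamma_T^{(1)}$.

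\subsection{Readouts}

A \emph{readout} is a normalised positive operator valued measure $\mathsf E$ on $\hh$ with outcomes in a Polish space $\mathsf X$. The outcomes $X_1,\dots,X_N$ have the exchangeable law
\[
\PP_N:=\big\langle\chi^N,\mathsf E^{\otimes N}(\cdot)\,\chi^N\big\rangle,
\]
and $\mu_N$ is their empirical measure. The space $\mathcal P(\mathsf X)$ of probability measures carries the weak topology.

The \emph{full homodyne readout} has $\mathsf X=\Omega$, with $\mathsf E$ given by multiplication by indicator functions. Any measurable function of the record is also a readout. In particular channels may be discarded, which covers unobserved noise and inefficient detectors. A measurement on $\Hil$ at time $T$ may be appended. Finally, the Wiener--It\^o isomorphism identifies $L^2(\Q)$ with the Fock space of the emitted field, so photon counting is a readout as well \cite{BvHJ}.

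For $\mu\in\mathcal P(\mathsf X)$ and a finite measure $\nu$, put $\Ent(\mu\|\nu):=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise.

\subsection{Results used without proof}

\begin{enumerate}
\item[(F1)] \emph{Wiener chaos} \cite[Ch.~1]{Nualart}. Let $W$ be a Brownian motion in $\R^s$ on $[0,T]$, with expectation $\EW$, $L^p$ norms $\|\cdot\|_p$ and Malliavin derivative $D^W$. Let $\xi_k$ be the $k$th chaos component of a Malliavin smooth functional $\xi$ with values in a Hilbert space. Then
\[
\|\xi_k\|_2=\frac{\|\EW(D^W)^k\xi\|}{\sqrt{k!}},\qquad\|\xi_k\|_p\le(p-1)^{k/2}\|\xi_k\|_2\quad(p\ge2).
\]
A product of elements of the chaoses of orders $k_1,\dots,k_m$ has no component of order above $\sum_ik_i$.

\item[(F2)] \emph{Morse theory} \cite{Milnor,Palais}. Let $\Psi$ be smooth on a Euclidean space, with $|\nabla\Psi|\ge1$ outside a compact set. Suppose that its critical points are nondegenerate and have distinct values. Let $c\in\R$ and let $\eps>0$ be small. If $c$ is a regular value, $\{\Psi\le c+\eps\}$ deformation retracts onto $\{\Psi\le c-\eps\}$. If $c$ is a critical value, it deformation retracts onto $\{\Psi\le c-\eps\}\cup e$. Here $e$ is a smooth cell centred at the critical point, with a parametrisation $x\mapsto z(x)$, $|x|^2\le\eps$, in which $\Psi=c-|x|^2$.

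\item[(F3)] \emph{Bryc's theorem} \cite[Thms.~4.4.2, 4.4.10]{DZ}. Let $\mathcal G$ be the class of functions $G(\mu)=\min_{i\le l}\int f_i\,d\mu$ with $l<\infty$ and $f_i\in C_b(\mathsf X)$. Suppose that $(\mu_N)$ is exponentially tight and that $\Lambda[G]:=\lim_NN^{-1}\log\E e^{NG(\mu_N)}$ exists for all $G\in\mathcal G$. Then $(\mu_N)$ satisfies the large deviation principle with a good rate function $I$, and $\Lambda[G]=\sup(G-I)$.
\end{enumerate}

We also use the theorems of Sanov and Varadhan \cite{DZ}. Constants $C$ may depend on the data of Assumption \ref{ass} and on the test operator or test function under discussion, but never on $N$.

\section{The limiting objects}\label{sec:objects}

\subsection{The one-particle filter in a complex field}

Let $\kk:=L^2([0,T];\R^s)$, with complexification $\kk_\C$ and bilinear product $z\cdot z':=\sum_\alpha\int z_\alpha z'_\alpha\,dt$. It is convenient to rotate the field. Choose $\omega_\alpha$ with $\omega_\alpha^2=-ig_\alpha$, and for $z\in\kk_\C$ put
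\begin{equation}\label{eq:rotate}
R_\alpha:=\omega_\alpha V_\alpha,\qquad h_\alpha:=i\omega_\alpha z_\alpha,\qquad\Act(z):=\Re(z\cdot z)=\sum_\alpha\frac1{g_\alpha}\Im\int_0^Th_\alpha^2\,dt.
\end{equation}
Then $\sum_\alpha R_\alpha\otimes R_\alpha=-iA$ and $z_\alpha R_\alpha=-ih_\alpha V_\alpha$. Let $\varphi(z)\in\hh$ be the value at time $T$ of the solution of
\begin{equation}\label{eq:phi}
d\varphi_t=\Big(K+\sum_\alpha z_\alpha(t)R_\alpha\Big)\varphi_t\,dt+\sum_aL_a\varphi_t\,dY_a(t),\qquad\varphi_0=\psi_0,
\end{equation}
and let $\nu_z:=\langle\varphi(z),\mathsf E(\cdot)\varphi(z)\rangle$. This is the measure called $\nu_h$ in the introduction.

On $\hh$, let $D^Y$ be the Malliavin derivative, and let $\nn$ be the number operator, equal to $k$ on the $k$th chaos of $Y$. By \eqref{eq:N} we can write $R_\alpha=c_{\alpha0}+\sum_ac_{\alpha a}L_a$. Define an operator from a dense subspace of $\hh$ to $\hh\otimes\kk_\C$ by
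\[
(\bb v)_\alpha(t):=c_{\alpha0}v+\sum_ac_{\alpha a}D^Y_{a,t}v.
\]
Since $\|(D^Y)^kv\|\le\|\nn^{k/2}v\|$, its iterates satisfy
\begin{equation}\label{eq:b}
\|\bb^kv\|\le C^k\big\|(\nn+1)^{k/2}v\big\|.
\end{equation}

\begin{lemma}[Dependence on the field]\label{lem:phi}
The map $\varphi:\kk_\C\to\hh$ is entire, and its derivatives have kernels $\varphi^{(k)}(z)\in\hh\otimes\kk_\C^{\otimes k}$. Moreover:
\begin{enumerate}
\item[(a)] $\|e^{\nn}\varphi^{(k)}(z)\|\le C^{k+1}e^{C\|z\|}$ for all $k\ge0$;
\item[(b)] $\varphi^{(k)}(z)=\bb^k\varphi(z)$;
\item[(c)] there is an entire map $\ell:\kk_\C\to\hh^\ast$ with $\ell(z)\varphi(z)=1$ and $\|\ell^{(k)}(z)\|\le C^{k+1}e^{C\|z\|}$;
\item[(d)] on bounded sets, each $\varphi^{(k)}$ is continuous from the weak to the norm topology.
\end{enumerate}
\end{lemma}

\begin{proof}
Picard iteration writes $\varphi(z)$ as a sum of time-ordered integrals of vectors
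\[
e^{(T-t_m)K}Z_m\,e^{(t_m-t_{m-1})K}\cdots Z_1\,e^{t_1K}\psi_0.
\]
Each $Z_i$ is either an $L_a$, integrated against $dY_a(t_i)$, or an $R_\alpha$, integrated against $z_\alpha(t_i)\,dt_i$. Hence the derivative with respect to $z_\alpha(t)$ inserts $R_\alpha$ into the evolution at time $t$, while $D^Y_{a,t}$ inserts $L_a$. This gives (b).

The operator $e^{\nn}$ replaces $L_a\,dY_a$ by $eL_a\,dY_a$. Between insertions, the mean square norm of a solution of the modified equation grows at rate at most $C(1+|z(t)|)$, and each insertion costs a bounded factor. This bounds the kernels pointwise in their time arguments, which gives (a) and analyticity.

For (c), solve $\dot\ell_t=-\ell_t(K+\sum_\alpha z_\alpha R_\alpha)$ in $\Hil^\ast$ with $\ell_0=\langle\psi_0|$. Then $\ell_t\,\E_\Q\varphi_t$ is constant, so $\ell(z):=\ell_T\circ\E_\Q$ satisfies $\ell(z)\varphi(z)=1$. Its derivatives are bounded in the same way.

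For (d), the Taylor series of $\varphi^{(k)}$ at $0$ converges uniformly on bounded sets. Each of its terms is a Hilbert--Schmidt operator applied to $z^{\otimes m}$.
\end{proof}

\subsection{Contours}\label{ssec:contours}

Fix an orthonormal basis of $\kk$. Let $\Pi_n$ be the projection onto its first $n$ vectors, and identify $\Pi_n\kk_\C$ with $\C^n$.

An \emph{$n$-contour} is the support of a locally finite singular $n$-cycle in $\C^n$, with real coefficients, on which $\Im z$ is bounded and which the map $z\mapsto\Re z$ sends onto $\R^n$ with degree one. The graph $\{x+iy(x):x\in\R^n\}$ of a bounded continuous function is an example, but a contour may also fold. Two properties follow from the definition.
\begin{enumerate}
\item[(C1)] An $n$-contour meets $x+i\R^n$ for every $x\in\R^n$.
\item[(C2)] Its product with $\R$ is an $(n+1)$-contour. Its image under a continuous map that preserves $\Re z$ and does not increase $\|\Im z\|$ is an $n$-contour.
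\end{enumerate}
A \emph{contour} is a set $\Con=\Con_n+(1-\Pi_n)\kk\subset\kk_\C$, where $n\ge1$ and $\Con_n$ is an $n$-contour. For a real function $\Psi$ on $\kk_\C$ put
\[
\cc_n(\Psi):=\inf_{\Con_n}\sup_{\Con_n}\Psi,\qquad\cc(\Psi):=\inf_{\Con}\sup_{\Con}\Psi.
\]

\subsection{Height functions}

A \emph{test operator} is a bounded invertible operator $B$ on $\hh^{\otimes b}$, for some block size $b\ge1$. Put $\kappa:=\max(\|B\|,\|B^{-1}\|)$, and let $\BB:=B^{\otimes\lfloor N/b\rfloor}\otimes1$ act on $\hh^{\otimes N}$. For $z,w\in\kk_\C$ define
\[
\Phi_B(z):=\frac1b\log\big\|B\varphi(z)^{\otimes b}\big\|^2,\qquad\Psi_B:=\Phi_B-\Act,\qquad\Psi_B^w(z):=\Phi_B(w+z)-\Act(z).
\]
These functions are smooth, since $\varphi$ does not vanish. Define $\TT_B(z)\in\kk_\C$ by $d\Phi_B=2\Re(\TT_B\cdot dz)$. The critical points of $\Psi_B$ are then the solutions of $z=\TT_B(z)$.

\begin{lemma}[Sublinear gradient]\label{lem:height}
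With $C$ depending on $B$ only through $\kappa$,
\[
|\Phi_B(z)|\le C(1+\|z\|),\qquad\|\TT_B(z)\|\le C(1+\|z\|)^{1/2}.
\]
On bounded sets, $\Phi_B$ and $\TT_B$ are continuous from the weak to the norm topology.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:phi}(a) and (c), both $\|\varphi\|$ and $\|e^{\nn}\varphi\|$ lie between $C^{-1}e^{-C\|z\|}$ and $Ce^{C\|z\|}$. This gives the first bound. By Lemma \ref{lem:phi}(b), \eqref{eq:b} and Jensen's inequality for the spectral measure of $\nn$,
\[
\|\TT_B\|^2\le\kappa^4\frac{\|\bb\varphi\|^2}{\|\varphi\|^2}\le C\frac{\langle\varphi,(\nn+1)\varphi\rangle}{\|\varphi\|^2}\le C\Big(1+\log\frac{\|e^{\nn}\varphi\|}{\|\varphi\|}\Big)\le C(1+\|z\|).
\]
The continuity follows from Lemma \ref{lem:phi}(d).
\end{proof}

\begin{lemma}[Convergence of the min--max values]\label{lem:galerkin}
The numbers $\cc(\Psi_B)$ and $\cc_n(\Psi_B^w)$, $\|w\|\le1$, are uniformly bounded. If $w_n\in\C^n$ and $w_n\to0$, then $\cc_n(\Psi_B^{w_n})\to\cc(\Psi_B)$.
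\end{lemma}

\begin{proof}
Drop the index $B$ and write $z=x+iy$, so that $\Psi^w=\Phi(w+z)+\|y\|^2-\|x\|^2$. The real contour bounds all the min--max values from above. By (C1) at $x=0$ they are all at least $-C_0$, for one constant $C_0$.

By Lemma \ref{lem:height} there is $\varrho$ with the following two properties for all $\|w\|\le1$. If $\|y\|\le\varrho$ and $\|x\|\ge2\varrho$, then $\Psi^w\le-C_0-1$. If $\|x\|\le2\varrho$ and $\|y\|\ge\varrho$, then $\Psi^w$ increases as $y$ moves radially outwards. Therefore the retraction $y\mapsto y\min(1,\varrho/\|y\|)$ does not increase the supremum of $\Psi^w$ over an $n$-contour. On a contour with $\|y\|\le\varrho$, only the points of
\[
\mathcal D:=\{\|x\|\le2\varrho,\ \|y\|\le\varrho\}
\]
matter for the supremum.

By weak compactness and weak continuity, $\eps_n:=\sup_{\mathcal D}|\Phi(z)-\Phi(w_n+\Pi_nz)|$ tends to $0$. Let $\Con_n$ be a retracted $n$-contour, and let $z\in\mathcal D$ belong to $\Con_n+(1-\Pi_n)\kk$. Then $\Psi(z)\le\Psi^{w_n}(\Pi_nz)+\eps_n$. Hence $\cc(\Psi)\le\cc_n(\Psi^{w_n})+\eps_n$.

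Conversely, let $\Con$ be a contour. For large $n$ the set $\Con\cap\C^n$ is an $n$-contour, by (C2). Retracting it gives $\cc_n(\Psi^{w_n})\le\sup_\Con\Psi+\eps_n$.
\end{proof}

\section{Exact identities at finite $N$}\label{sec:exact}

Let $W$ be as in (F1), independent of the records. Let $\xi^\infty$ be the value at time $T$ of the It\^o solution of \eqref{eq:phi} with $z_\alpha\,dt$ replaced by $N^{-1/2}dW_\alpha$. We view it as an $\hh$-valued functional of $W$.

\begin{proposition}[Gaussian representation]\label{prop:HS}
$\chi^N=\EW\,(\xi^\infty)^{\otimes N}$.
\end{proposition}

\begin{proof}
Apply It\^o's product rule to the tensor product of the $N$ solutions driven by $(Y_j,W)$. The common noise contributes the drift $N^{-1}\sum_{j<l}\sum_\alpha R_{\alpha,j}R_{\alpha,l}=-iN^{-1}\sum_{j<l}A_{jl}$. So the product satisfies \eqref{eq:linear} up to a $dW$ integral, which $\EW$ removes. The solution of \eqref{eq:linear} is unique.
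\end{proof}

The Wiener integrals of the first $n$ basis vectors form a standard Gaussian vector $\zeta_n\in\R^n$. For $w\in\C^n$ with $\|w\|\le1$, define the truncated objects
\begin{equation}\label{eq:truncated}
\begin{gathered}
\xi^{n,w}:=\varphi(w+N^{-1/2}\zeta_n),\\
\chi^N_{n,w}:=\EW(\xi^{n,w})^{\otimes N}=\Big(\frac N{2\pi}\Big)^{n/2}\int_{\R^n}e^{-Nz\cdot z/2}\,\varphi(w+z)^{\otimes N}\,dz.
\end{gathered}
\end{equation}
We measure functionals of $W$ by
\[
[\xi]_\lambda:=\sum_{k\ge0}\lambda^kN^{k/2}\|\xi_k\|_2,\qquad\lambda\ge1.
\]
By (F1), $\|\xi\|_p\le[\xi]_\lambda$ whenever $2\le p\le\lambda^2N$.

\begin{lemma}[Common structure]\label{lem:structure}
There are constants $C_\lambda$, independent of $n$, $w$ and $N$, with the following properties. Let $\xi=\xi^\infty$ and $\Pi=1$, or let $\xi=\xi^{n,w}$, $\Pi=\Pi_n$ and $N\ge N_0(n)$. Then:
\begin{enumerate}
\item[(a)] $(D^W)^k\xi=N^{-k/2}\,\Pi^{\otimes k}\bb^k\xi$ for all $k$;
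\item[(b)] $[e^{\nn}\xi]_\lambda\le C_\lambda$;
\item[(c)] there is an $\hh^\ast$-valued functional $\ell$ with $\ell\xi=1$ and $[\ell]_\lambda\le C_\lambda$.
\end{enumerate}
Furthermore, if $w_n\to0$, then for every $\lambda$
\begin{equation}\label{eq:close}
\lim_{n\to\infty}\limsup_{N\to\infty}\,[\xi^{n,w_n}-\xi^\infty]_\lambda=0.
\end{equation}
\end{lemma}

\begin{proof}
In $\xi^\infty$, the derivative $D^W_{\alpha,t}$ inserts $N^{-1/2}R_\alpha$ at time $t$, so (a) follows as in Lemma \ref{lem:phi}(b). For $\xi^{n,w}$, it follows from that lemma and the chain rule. In the two cases $N^{k/2}\,\EW(D^W)^k\xi$ equals, respectively,
\begin{equation}\label{eq:kernels}
\varphi^{(k)}(0)\qquad\text{and}\qquad\Pi_n^{\otimes k}\,\EW\varphi^{(k)}(w+N^{-1/2}\zeta_n).
\end{equation}
Choose $N_0(n)$ so that $\EW\exp(CN^{-1/2}|\zeta_n|)\le2$ for $N\ge N_0(n)$. Then Lemma \ref{lem:phi}(a) and (F1) give $[e^{\nn}\xi]_\lambda\le C\sum_k(C\lambda)^k/\sqrt{k!}$, which is (b).

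For (c), take $\ell(w+N^{-1/2}\zeta_n)$ in the truncated case. For $\xi^\infty$ take $\ell_T\circ\E_\Q$, where
\[
d\ell_t=\ell_t\Big(-K+\frac1N\sum_\alpha R_\alpha^2\Big)dt-N^{-1/2}\sum_\alpha\ell_tR_\alpha\,dW_\alpha,\qquad\ell_0=\langle\psi_0|.
\]
It\^o's formula gives $\ell\xi^\infty=1$, and Picard iteration gives $\|\EW(D^W)^k\ell\|\le C^{k+1}N^{-k/2}$.

Finally, by \eqref{eq:kernels} and dominated convergence, the upper limit over $N$ in \eqref{eq:close} equals
\[
\sum_k\frac{\lambda^k}{\sqrt{k!}}\big\|\Pi_n^{\otimes k}\varphi^{(k)}(w_n)-\varphi^{(k)}(0)\big\|.
\]
Each term tends to $0$ as $n\to\infty$, and dominated convergence applies again.
\end{proof}

\section{Stability of exponential rates}\label{sec:stability}

The norm $\|\BB\,\EW\xi^{\otimes N}\|$ is typically exponentially smaller than $\EW\|\BB\xi^{\otimes N}\|$. A small change of $\xi$ could therefore alter its exponential rate by a large amount. This section excludes that possibility. Fix a test operator $B$.

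\begin{lemma}[Low chaoses are controlled by the mean]\label{lem:lowchaos}
Let $\xi$ be as in Lemma \ref{lem:structure}, and put $\Xi:=\xi^{\otimes N}$ and $\chi:=\EW\Xi$. For every $M>0$ there is $C_1\ge1$, independent of $n$, $w$ and $N$, such that
\[
\|\BB\Xi_k\|_2\le\frac{(C_1N)^k}{k!}\big(\|\BB\chi\|+e^{-MN}\big),\qquad0\le k\le N.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:structure}(b),
\begin{equation}\label{eq:apriori}
\big\|e^{\nn_1+\dots+\nn_N}\chi\big\|\le\EW\|e^{\nn}\xi\|^N\le C^N.
\end{equation}
By (F1), Lemma \ref{lem:structure}(a) and the Leibniz rule,
\begin{equation}\label{eq:leibniz}
\|\BB\Xi_k\|_2\le\frac{N^{-k/2}}{\sqrt{k!}}\sum_{j_1,\dots,j_k=1}^N\|\BB\,\bb_{j_1}\cdots\bb_{j_k}\chi\|.
\end{equation}
The operators $\bb_j$ do not depend on $W$, so they have been taken out of the expectation. This is the step that preserves the cancellations in $\chi$.

Fix $j_1,\dots,j_k$, and let $m_j$ be the number of occurrences of the label $j$. Obtain $\BB'$ from $\BB$ by putting the identity on every block that contains one of these labels; there are at most $k$ such blocks. The operator $\mathsf m:=\sum_{j:m_j>0}(\nn_j+1)$ commutes with $\BB'$. By \eqref{eq:b} and the multinomial theorem,
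\[
\|\BB\,\bb_{j_1}\cdots\bb_{j_k}\chi\|\le(C\kappa)^k\Big\|\prod_j(\nn_j+1)^{m_j/2}\,\BB'\chi\Big\|\le(C\kappa)^k\Big(\frac{\prod_jm_j!}{k!}\Big)^{1/2}\big\|\mathsf m^{k/2}\BB'\chi\big\|.
\]
For $M'\ge1$, $k\le N$ and $x\ge0$ we have $x^{k/2}\le(M'N)^{k/2}(1+e^{x-M'N})$. Together with \eqref{eq:apriori} this gives
\[
\big\|\mathsf m^{k/2}\BB'\chi\big\|\le(M'N)^{k/2}\big(\kappa^k\|\BB\chi\|+e^{-M'N}(e\kappa C)^N\big).
\]
Choose $M'$ so that the last term is at most $e^{-MN}$. By Cauchy--Schwarz,
\[
\sum_{j_1,\dots,j_k}\Big(\frac{\prod_jm_j!}{k!}\Big)^{1/2}\le N^{k/2}\binom{N+k-1}k^{1/2}\le\frac{2^{k/2}N^k}{\sqrt{k!}}.
\]
Substituting these bounds in \eqref{eq:leibniz} proves the lemma.
\end{proof}

\begin{proposition}[Truncation of the field]\label{prop:stability}
If $w_n\in\C^n$ and $w_n\to0$, then
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\frac1N\Big|\log\|\BB\chi^N\|-\log\|\BB\chi^N_{n,w_n}\|\Big|=0.
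\]
\end{proposition}

\begin{proof}
Let $(\xi,\xi')$ be the pair $(\xi^\infty,\xi^{n,w_n})$ in either order, and let $\chi,\chi'$ be the means of the $N$th tensor powers. Put $\Xi:=\xi^{\otimes N}$, and let $\ell$ be the left inverse of $\xi$ from Lemma \ref{lem:structure}(c). Fix $\eta\in(0,1)$ and set $M:=3+\log\kappa$. The parameters $\eps\in(0,1)$ and $\lambda\ge1$ are chosen below.

\emph{Step 1: the change of $\xi$ as a multiplier.} The random rank-one operator $u:=(\xi'-\xi)\ell$ satisfies $(1+u)\xi=\xi'$. Hence $\chi'=\EW[(1+u)^{\otimes N}\Xi]$. Write $u=\sum_ku_{(k)}$, where $u_{(k)}:=\sum_{i+j=k}(\xi'-\xi)_i\,\ell_j$ is built from chaos components. By H\"older's inequality and (F1) with $p=4N$,
\[
\sum_k\lambda^k\|u_{(k)}\|_{2N}\le[\xi'-\xi]_{2\lambda}\,[\ell]_{2\lambda}=:\delta.
\]
Expand $(1+u)^{\otimes N}$ into tensor products whose factors are $1$ or some $u_{(k)}$. Let $U_\le$ collect the products whose indices $k$ add up to at most $\eps N$, and let $U_>$ collect the others. Conjugation by $\BB$ costs at most $\kappa^2$ for each factor different from $1$. So H\"older's inequality gives
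\[
\|\BB U_\le\BB^{-1}\|_2\le(1+\kappa^2\delta)^N,\qquad\|U_>\|_2\le\lambda^{-\eps N}(1+\delta)^N.
\]

\emph{Step 2: low degrees.} The operator $U_\le$ has no chaos component of order above $\eps N$. Thus $\EW[U_\le\Xi]=\sum_{k\le\eps N}\EW[U_\le\Xi_k]$. Since $\sum_{k\le\eps N}(C_1N)^k/k!\le(eC_1/\eps)^{\eps N}$, Lemma \ref{lem:lowchaos} yields
\[
\|\BB\,\EW[U_\le\Xi]\|\le(1+\kappa^2\delta)^N(eC_1/\eps)^{\eps N}\big(\|\BB\chi\|+e^{-MN}\big).
\]
Choose $\eps$ with $(eC_1/\eps)^\eps\le e^\eta$.

\emph{Step 3: high degrees.} Since $\|\Xi\|_2\le[\xi]_2^N\le C^N$,
\[
\|\BB\,\EW[U_>\Xi]\|\le(1+\delta)^N(\kappa C\lambda^{-\eps})^N.
\]
Choose $\lambda$ with $\kappa C\lambda^{-\eps}\le e^{-M}$.

\emph{Step 4: conclusion.} Neither $\eps$ nor $\lambda$ depends on $n$. By \eqref{eq:close}, $1+\kappa^2\delta\le e^\eta$ when $n$ is large and $N$ is large depending on $n$. Then
\[
\|\BB\chi'\|\le e^{2\eta N}\|\BB\chi\|+2e^{-N}\kappa^{-N}
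\]
for both orders of the pair. The last term is negligible, because $\|\BB\chi^N\|\ge\kappa^{-N}$. As $\eta$ is arbitrary, the proposition follows.
\end{proof}

\section{The min--max formula for weighted norms}\label{sec:saddle}

\subsection{Finitely many modes}

Call $w$ in the open unit ball of $\C^n$ \emph{good} if the critical points of $\Psi_B^w$ on $\C^n$ are nondegenerate and have distinct values.

\begin{lemma}[Generic shifts]\label{lem:generic}
The good $w$ are dense in the unit ball.
\end{lemma}

\begin{proof}
In the variable $z'=w+z$ the function is $\Psi_B(z')+2\Re(w\cdot z')-\Re(w\cdot w)$. Up to a constant, this is a general small real-linear perturbation of $\Psi_B$. By Sard's theorem its critical points are nondegenerate for almost every $w$. By Lemma \ref{lem:height} they lie in a fixed ball. Near such a $w$ they therefore form finitely many smooth branches $z'_i(w)$. The critical values have differentials $2\Re((z'_i-w)\cdot dw)$, which are pairwise distinct. So the values are pairwise distinct on a dense subset of that neighbourhood.
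\end{proof}

\begin{proposition}[The dominant saddle]\label{prop:saddle}
Let $w$ be good and put $c:=\cc_n(\Psi_B^w)$. Then $c$ is the value of $\Psi_B^w$ at a critical point $z_\ast$ of its restriction to $\C^n$, and
\[
\lim_{N\to\infty}\frac1N\log\|\BB\chi^N_{n,w}\|^2=c.
\]
If $b=1$ and $v$ is the unit vector along $B\varphi(w+z_\ast)$, then also $N^{-1}\log|\langle v^{\otimes N},\BB\chi^N_{n,w}\rangle|^2\to c$.
\end{proposition}

\begin{proof}
Write $\Psi$ for the restriction of $\Psi_B^w$ to $\C^n$. Choose $\varrho$ so that $\Psi\le c-1$ on the real exterior $\mathcal O:=\{x\in\R^n:|x|\ge\varrho\}$. Let $\Sigma$ be the oriented boundary of the real ball of radius $\varrho$. We use reduced homology with real coefficients.

\emph{Step 1: $c$ is the level at which $\Sigma$ becomes a boundary.} Let $0<\eps<1$. If $\Sigma$ bounded a chain in $\{\Psi\le c-\eps\}$, that chain and $\mathcal O$ would form an $n$-contour with supremum below $c$. So it does not.

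On the other hand, take an $n$-contour in $\{\Psi\le c+\eps\}$. Its imaginary part is bounded, and $\Psi\to-\infty$ as $|\Re z|\to\infty$ with $\Im z$ bounded. By (C2) we can therefore make the contour real for $|\Re z|\ge\varrho'$, with $\varrho'>\varrho$ large, without leaving $\{\Psi\le c+\eps\}$. The finitely many simplices that meet $\{|\Re z|\le\varrho'\}$ then form a chain with boundary in $\mathcal O$. By the degree condition, this boundary is homologous to $\Sigma$ in $\mathcal O$. So $\Sigma$ bounds in $\{\Psi\le c+\eps\}$.

\emph{Step 2: the upper bound.} The vector-valued form
\[
\Theta_N:=e^{-Nz\cdot z/2}\,\BB\varphi(w+z)^{\otimes N}\,dz_1\wedge\dots\wedge dz_n
\]
is holomorphic of top degree, hence closed. Its integral over a smooth chain in $\C^n$ thus depends only on the boundary of the chain. Its coefficient has norm at most $\kappa e^{N\Psi/2}$, so $\mathcal O$ contributes $O(e^{N(c-1)/2})$ to $\int_{\R^n}\Theta_N$. By Step 1 and smoothing, the real ball can be replaced by a smooth chain in $\{\Psi<c+2\eps\}$ that does not depend on $N$. By \eqref{eq:truncated}, $\limsup_NN^{-1}\log\|\BB\chi^N_{n,w}\|^2\le c$.

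\emph{Step 3: reduction to one cell.} By Lemma \ref{lem:height}, (F2) applies to $\Psi$. By Step 1, $c$ is a critical value. Let $z_\ast$ be its critical point, fix a small $\eps$, and let $e$ be the cell of (F2). Attaching $e$ kills the nonzero class of $\Sigma$ in $\widetilde H_{n-1}(\{\Psi\le c-\eps\})$. The exact sequence of the pair then shows that $\dim e=n$ and that $[\Sigma]=k[\partial e]$ in this group, with $k\ne0$. Consequently
\begin{equation}\label{eq:cell}
\int_{\R^n}\Theta_N=k\int_e\Theta_N+O\big(e^{N(c-\eps/2)/2}\big).
\end{equation}

\emph{Step 4: the lower bound.} Write $N=bm+m_0$ with $0\le m_0<b$. Let $v$ and $v_0$ be the unit vectors along $B\varphi(w+z_\ast)^{\otimes b}$ and $\varphi(w+z_\ast)$. Paired with $v^{\otimes m}\otimes v_0^{\otimes m_0}$, the coefficient of $\Theta_N$ becomes $F^mF_0^{m_0}$, where
\[
F(z):=e^{-bz\cdot z/2}\big\langle v,B\varphi(w+z)^{\otimes b}\big\rangle,\qquad F_0(z):=e^{-z\cdot z/2}\big\langle v_0,\varphi(w+z)\big\rangle.
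\]
We have $F_0(z_\ast)\ne0$, and $|F|^2\le e^{b\Psi}$ with equality at $z_\ast$. So $z_\ast$ is critical for $\log|F|$, and hence for the holomorphic function $S:=\log F$, defined near $z_\ast$. In the parametrisation of the cell,
\begin{equation}\label{eq:gauss}
|F(z(x))|\le|F(z_\ast)|\,e^{-b|x|^2/2}.
\end{equation}
Let $J$ be the complex $n\times n$ matrix $\partial z/\partial x$ at $0$. The Hessian of $S(z(x))$ at $0$ is $P:=J^{\mathsf T}S''(z_\ast)J$. By \eqref{eq:gauss} its real part is negative definite. Thus $P$ is invertible, and so is $J$. Rescale $x$ by $m^{-1/2}$ and use \eqref{eq:gauss} for domination. For each fixed $m_0$, as $m\to\infty$,
\[
\frac{m^{n/2}}{F(z_\ast)^m}\int_eF^mF_0^{m_0}\,dz\ \longrightarrow\ F_0(z_\ast)^{m_0}\det J\int_{\R^n}e^{x\cdot Px/2}\,dx\ \ne\ 0.
\]
Since $|F(z_\ast)|^2=e^{bc}$, equation \eqref{eq:cell} gives the lower bound and the last assertion.
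\end{proof}

\subsection{The full system}

\begin{theorem}[Weighted norms]\label{thm:norm}
Under Assumption \ref{ass}, for every test operator $B$,
\begin{equation}\label{eq:norm}
\lim_{N\to\infty}\frac1N\log\|\BB\chi^N\|^2=\cc(\Psi_B),
\end{equation}
and $\cc(\Psi_B)=\Psi_B(z_B)$ for a critical point $z_B\in\kk_\C$. If $b=1$, this point can be chosen so that the unit vector $v_B$ along $B\varphi(z_B)$ satisfies
\begin{equation}\label{eq:support}
\cc(\Psi_{UB})\ge\cc(\Psi_B)-\log\big\|(U^{-1})^\ast v_B\big\|^2
\end{equation}
for every bounded invertible operator $U$ on $\hh$.
\end{theorem}

\begin{proof}
Choose good $w_n\in\C^n$ with $w_n\to0$. Then \eqref{eq:norm} follows from Propositions \ref{prop:stability} and \ref{prop:saddle} and Lemma \ref{lem:galerkin}.

The critical points $z_n$ of Proposition \ref{prop:saddle} satisfy $z_n=\Pi_n\TT_B(w_n+z_n)$. By Lemma \ref{lem:height} they are bounded, and along a weakly convergent subsequence the right side converges in norm. So $z_n\to z_B$ in norm along that subsequence. The limit satisfies $z_B=\TT_B(z_B)$ and $\Psi_B(z_B)=\cc(\Psi_B)$.

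For $b=1$, the corresponding unit vectors $v_n$ converge to $v_B$, and
\[
\big|\langle v_n^{\otimes N},\BB\chi^N_{n,w_n}\rangle\big|\le\big\|(U^{-1})^\ast v_n\big\|^N\,\big\|(UB)^{\otimes N}\chi^N_{n,w_n}\big\|.
\]
Take exponential rates in $N$ and let $n\to\infty$. On the left use Proposition \ref{prop:saddle}. On the right use Proposition \ref{prop:stability} and \eqref{eq:norm}, both for $UB$. This gives \eqref{eq:support}.
\end{proof}

\section{The large deviation principle}\label{sec:ldp}

\begin{theorem}[Large deviation principle]\label{thm:main}
Under Assumption \ref{ass}, and for every readout, $\mu_N$ satisfies the large deviation principle in $\mathcal P(\mathsf X)$ with speed $N$ and the good rate function
\begin{equation}\label{eq:rate}
I(\mu)=\sup_{\Con}\ \inf_{z\in\Con}\big\{\Act(z)+\Ent(\mu\|\nu_z)\big\},
\end{equation}
where the supremum runs over all contours. That is, $I$ has compact sublevel sets, and every Borel set $\mathcal U\subseteq\mathcal P(\mathsf X)$ satisfies
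\[
-\inf_{\mathcal U^\circ}I\le\liminf_{N\to\infty}\frac1N\log\PP_N(\mu_N\in\mathcal U)\le\limsup_{N\to\infty}\frac1N\log\PP_N(\mu_N\in\mathcal U)\le-\inf_{\overline{\mathcal U}}I.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: exponential tightness.} For bounded measurable $f$ put $B_f:=(\int e^f\,d\mathsf E)^{1/2}$. By Proposition \ref{prop:HS}, \eqref{eq:kernels} and Cauchy--Schwarz in $k$, for $N\ge2$,
\[
\E\,e^{\sum_jf(X_j)}=\|B_f^{\otimes N}\chi^N\|^2\le[B_f\xi^\infty]_1^{2N}=\Big(\sum_k\frac{\|B_f\varphi^{(k)}(0)\|}{\sqrt{k!}}\Big)^{2N}\le\Big(\int e^f\,d\bar\nu\Big)^N,
\]
where
\[
\bar\nu:=\sum_k\frac{2^{k+1}}{k!}\big\langle\varphi^{(k)}(0),\mathsf E(\cdot)\varphi^{(k)}(0)\big\rangle
\]
is a finite measure. By monotone convergence the outer inequality extends to all measurable $f\ge0$. Since $\bar\nu$ is tight, there is $f:\mathsf X\to[0,\infty]$ with compact sublevel sets and $\int e^fd\bar\nu<\infty$. The sets $\{\mu:\int f\,d\mu\le M\}$ are compact, and $\mu_N$ lies outside them with probability at most $e^{(C-M)N}$.

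\emph{Step 2: concave functionals and blocks.} Let $G(\mu)=\min_{i\le l}\int f_i\,d\mu$ belong to $\mathcal G$. Let $\mu^{[1]},\dots,\mu^{[m]}$ be the empirical measures of the $m=\lfloor N/b\rfloor$ blocks. Every exchangeable law satisfies
\begin{equation}\label{eq:blocks}
e^{-Cb-CN/\sqrt b}\ \E\,e^{NG(\mu_N)}\le\E\exp\Big(b\sum_{p\le m}G(\mu^{[p]})\Big)\le e^{Cb}\ \E\,e^{NG(\mu_N)},
\end{equation}
with $C$ depending only on $G$. The right inequality is the concavity of $G$. For the left one, condition on $\mu_N$. Each block is then a sample without replacement, so $\int f_i\,d\mu^{[p]}$ has mean $\int f_i\,d\mu_N$ and variance at most $\|f_i\|_\infty^2/b$. Hence $\E[G(\mu^{[p]})\mid\mu_N]\ge G(\mu_N)-C/\sqrt b$, and the conditional Jensen inequality applies.

Define the test operator $B_b\ge0$ on $\hh^{\otimes b}$ by $B_b^2:=\int e^{bG(\mu^{[1]})}d\mathsf E^{\otimes b}$. Under $\PP_N$ the middle term of \eqref{eq:blocks} is $\|\BB_b\chi^N\|^2$. By Theorem \ref{thm:norm}, the upper and lower limits of $N^{-1}\log\E e^{NG(\mu_N)}$ are within $C/\sqrt b$ of $\cc(\Psi_{B_b})$.

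Now apply \eqref{eq:blocks} to independent samples from $\nu_z/\nu_z(\mathsf X)$. The theorems of Sanov and Varadhan give, uniformly in $z$,
\[
\Big|\Phi_{B_b}(z)-\sup_{\mu'}\big\{G(\mu')-\Ent(\mu'\|\nu_z)\big\}\Big|\le\frac C{\sqrt b}.
\]
The functional $\cc$ is $1$-Lipschitz for the uniform norm. Letting $b\to\infty$, we find that $\Lambda[G]$ exists and
\begin{equation}\label{eq:LambdaG}
\Lambda[G]=\inf_{\Con}\ \sup_{z\in\Con,\ \mu'}\big\{G(\mu')-\mathcal J(z,\mu')\big\},\qquad\mathcal J(z,\mu'):=\Act(z)+\Ent(\mu'\|\nu_z).
\end{equation}
By (F3), $\mu_N$ satisfies the large deviation principle with some good rate function $\widetilde I$.

\emph{Step 3: identification.} Fix $\mu$ and a sequence $(f_i)$ in $C_b(\mathsf X)$ that separates measures. The functions
\[
G_k(\mu'):=-k\max_{i\le k}\Big|\int f_i\,d(\mu'-\mu)\Big|
\]
belong to $\mathcal G$, vanish at $\mu$, and decrease to $-\infty$ elsewhere. Since $\widetilde I$ has compact sublevel sets, $\Lambda[G_k]=\sup(G_k-\widetilde I)$ decreases to $-\widetilde I(\mu)$.

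Fix a contour $\Con$ and give it the weak topology. It is weakly closed. On $\Con$ the imaginary part of $z$ is bounded and finite-dimensional, so $\Act$ is lower semicontinuous and $\Act(z)\ge\|z\|^2-C$. Also $\Ent(\mu'\|\nu_z)\ge-\log\nu_z(\mathsf X)\ge-C(1+\|z\|)$. Thus $z$ is bounded on each sublevel set of $\mathcal J$.

By Lemma \ref{lem:phi}, $z\mapsto\nu_z$ is continuous in total variation on bounded subsets of $\Con$, with mass bounded away from $0$ and $\infty$. These measures are therefore uniformly tight, and so are all $\mu'$ of bounded relative entropy with respect to them. Relative entropy is jointly lower semicontinuous. Hence $\mathcal J$ has compact sublevel sets in $\Con\times\mathcal P(\mathsf X)$, and
\[
\sup_{z\in\Con,\ \mu'}\{G_k(\mu')-\mathcal J(z,\mu')\}\ \downarrow\ -\inf_{z\in\Con}\mathcal J(z,\mu).
\]
Exchanging the infima over $k$ and $\Con$ in \eqref{eq:LambdaG} gives $\widetilde I(\mu)=I(\mu)$.
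\end{proof}

Since rate functions are unique, \eqref{eq:rate} does not depend on the basis used to define contours.

\begin{corollary}[Arbitrary interactions with weak unobserved noise]\label{cor:any}
Let $\Hil=\C^d$, let $H=H^\ast$, $L$ and $\gamma_0$ be arbitrary, and let $A$ be self-adjoint and symmetric under exchange of the two factors. Start from $\gamma_0^{\otimes N}$, and subject each particle to unobserved depolarising noise of any positive rate. Then, on every finite horizon, the empirical measure of the homodyne records of $L$ satisfies the large deviation principle with rate function \eqref{eq:rate}.
\end{corollary}

\begin{proof}
The operator $A$ is a symmetric tensor over the real space of self-adjoint matrices. Diagonalising it gives $A=\sum_\alpha g_\alpha V_\alpha\otimes V_\alpha$. The coupling operators of depolarising noise span $M_d(\C)$ together with the identity, so \eqref{eq:N} holds. Take the readout that keeps only the channel $L$.
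\end{proof}

\section{Instantons and the filter on rare records}\label{sec:instanton}

For bounded measurable $f:\mathsf X\to\R$ write
\[
\Psi_f(z):=\Psi_{B_f}(z)=\log\int e^f\,d\nu_z-\Act(z),
\]
and let $\PP_N^f$ be the probability proportional to $e^{\sum_jf(X_j)}\,\PP_N$. Let $\varphi[V,t]$ denote $\varphi(z)$ with the operator $V$ inserted at time $t$. By \eqref{eq:rotate}, the critical point equation for $\Psi_f$ reads
\begin{equation}\label{eq:instanton}
h_\alpha(t)=g_\alpha\,\frac{\langle\varphi(z),B_f^2\,\varphi[V_\alpha,t]\rangle}{\langle\varphi(z),B_f^2\,\varphi(z)\rangle},\qquad0\le t\le T.
\end{equation}
We call its solutions \emph{instantons}. The quotient is a complex weak value of $V_\alpha$, formed from data before and after $t$ as in \cite{GJM}.

\begin{theorem}[Propagation of chaos under a tilt]\label{thm:instanton}
Let Assumption \ref{ass} hold, fix a readout, and let $f$ be bounded and measurable.
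\begin{enumerate}
\item[(i)] The limit $\Lambda(f):=\lim_NN^{-1}\log\E e^{\sum_jf(X_j)}$ exists and equals $\cc(\Psi_f)$. It is the value of $\Psi_f$ at an instanton.
\item[(ii)] Suppose that only one instanton $z$ has this value. Then, for each $k$, the law of $(X_1,\dots,X_k)$ under $\PP_N^f$ converges in total variation to the $k$th power of $e^f\nu_z/\int e^fd\nu_z$. For the full homodyne readout, moreover,
\[
\E_N^f\Tr\big|\Gamma_T^{(1)}-\gamma^z(Y_1)\big|\longrightarrow0,
\]
where $\gamma^z(Y)$ is the projection onto $\varphi(z)(Y)$.
\item[(iii)] There is $\delta>0$ such that for $\|f\|_\infty<\delta$ there is exactly one instanton, and it depends smoothly on $f$. For $f=0$ it is the field $z_0$ given by $h_\alpha(t)=g_\alpha\Tr(V_\alpha\eta_t)$, where $\eta$ solves the Hartree--Lindblad equation
\[
\dot\eta=K\eta+\eta K^\ast+\sum_aL_a\eta L_a^\ast-i\sum_\alpha g_\alpha\Tr(V_\alpha\eta)\,[V_\alpha,\eta],\qquad\eta_0=\gamma_0.
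\]
The rate function $I$ vanishes at $\nu_{z_0}$ and nowhere else.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:norm} for $B=B_f$. We shall use the following consequence of Lemma \ref{lem:height}. If test operators $B_k$ on $\hh$ converge in norm to a test operator $B$, and $z_k=\TT_{B_k}(z_k)$, then a subsequence of $(z_k)$ converges in norm to a critical point of $\Psi_B$.

\emph{Part (ii).} Let $B=B_f$, let $v$ be the unit vector along $B\varphi(z)$, and put $q:=1-|v\rangle\langle v|$. For $\tau>0$ apply Theorem \ref{thm:norm} to $B_\tau:=e^{\tau q/2}B$, obtaining $z_\tau$ and $v_\tau$. Since $|\Psi_{B_\tau}-\Psi_B|\le\tau$, every limit point of $z_\tau$ as $\tau\downarrow0$ is an instanton with value $\Lambda(f)$. Hence $v_\tau\to v$.

Let $\widehat\chi:=\BB\chi^N/\|\BB\chi^N\|$, and let $q_j$ denote $q$ acting on factor $j$. By symmetry, Jensen's inequality, and \eqref{eq:support} for $B_\tau$ with $U=e^{-\tau q/2}$,
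\[
\tau\limsup_N\langle\widehat\chi,q_1\widehat\chi\rangle\le\lim_N\frac1N\log\big\langle\widehat\chi,e^{\tau\sum_jq_j}\widehat\chi\big\rangle=\cc(\Psi_{B_\tau})-\cc(\Psi_B)\le(e^\tau-1)\langle v_\tau,qv_\tau\rangle.
\]
Divide by $\tau$ and let $\tau\downarrow0$. This gives $\langle\widehat\chi,q_1\widehat\chi\rangle\to0$, so the $k$-particle marginals of $\widehat\chi$ converge in trace norm to $|v\rangle\langle v|^{\otimes k}$. The measure $\PP_N^f$ is the law of the readout $e^fB^{-1}\mathsf E(\cdot)B^{-1}$ in the state $\widehat\chi$. The first claim follows.

For the full homodyne readout, $B$ is multiplication by $e^{f/2}$, so $\Gamma_T$ is the projection onto $\widehat\chi(Y)$. The projection of $\hh$ that acts as $1-\gamma^z(Y)$ at each $Y$ annihilates $v$, and is therefore at most $q$. Hence $\E_N^f[1-\Tr(\gamma^z(Y_1)\Gamma_T^{(1)})]\to0$. Conclude with $\Tr|\rho-\gamma|\le2(1-\Tr\gamma\rho)^{1/2}$, valid for pure $\gamma$.

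\emph{Part (iii).} Take $f=0$ and write $h=h'+ih''$ with $h',h''$ real. Put $\rho_t:=\E_\Q|\varphi_t\rangle\langle\varphi_t|$. Define $E_t$ by letting $\langle\psi,E_t\psi\rangle$ be the mean square norm at time $T$ of the solution of \eqref{eq:phi} started from $\psi$ at time $t$. The right side of \eqref{eq:instanton} is then
\[
\mathcal H_\alpha(h)(t)=g_\alpha\frac{\Tr(E_tV_\alpha\rho_t)}{\Tr(E_t\rho_t)}.
\]
Only $h''$ changes mean square norms, so
\begin{equation}\label{eq:effect}
\|E_t-1\|\le\exp\Big(C\int_t^T|h''|\Big)-1.
\end{equation}
The denominator equals $\|\varphi(z)\|^2>0$ for all $t$. A solution of $h=\mathcal H(h)$ therefore satisfies $|h''(t)|\le C(h)\int_t^T|h''|$, and Gr\"onwall's lemma gives $h''=0$. Then $E_t=1$, and $\rho$ solves the Hartree--Lindblad equation, which has a unique solution. So $z_0$ is the only instanton for $f=0$.

With $\widehat\rho:=\rho/\Tr\rho$, the differential of $\mathcal H$ at this point is
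\[
\delta\mathcal H_\alpha(t)=g_\alpha\Tr(V_\alpha\,\delta\widehat\rho_t)+g_\alpha\Tr\big(\delta E_t\,(V_\alpha-\Tr V_\alpha\eta_t)\,\eta_t\big).
\]
The first term is real and bounded by $C\int_0^t|\delta h|$. By \eqref{eq:effect} the second is bounded by $C\int_t^T|\delta h''|$. In the variables $(h',h'')$ the differential is thus block triangular, and its diagonal blocks are Volterra operators, of spectral radius zero. So $1-D\mathcal H$ is invertible. The implicit function theorem gives a locally unique instanton for small $f$, depending smoothly on $f$. By the compactness noted at the start of the proof, there is no other.

Consequently $\tau\mapsto\Lambda(\tau f)$ is differentiable at $0$, with derivative $\int f\,d\nu_{z_0}$. If $I(\mu)=0$ and $f\in C_b(\mathsf X)$, then $\Lambda(\tau f)\ge\tau\int f\,d\mu$ for all real $\tau$. This forces $\mu=\nu_{z_0}$. A good rate function has at least one zero.
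\end{proof}

\begin{remark}[Reading of Theorem \ref{thm:instanton}]
Stationarity of $\Psi_f$ under real variations of $h$ gives
\[
h''_\alpha(t)=\frac{g_\alpha}2\,\frac{\delta}{\delta h'_\alpha(t)}\log\int e^f\,d\nu_z.
\]
Suppose that $\int f\,d\nu_z$ has a nonzero linear response to some real perturbation of the Hartree--Lindblad field. Then the instanton of $\tau f$ is not real for any small $\tau\ne0$, because $\nu_z$ has mass one for all real $h$. The limiting filter in (ii) therefore runs in a non-real mean field even for arbitrarily mild tilts. For mixed $\gamma_0$, part (ii) applies after the auxiliary factor is traced out.
\end{remark}

\section{Two examples}\label{sec:examples}

The first example shows that the min--max cannot be replaced by continuation of the instanton from $f=0$.

\begin{proposition}[A dynamical phase transition]\label{prop:transition}
Let $\Hil=\C^2$, $H=0$, $L=\sqrt\beta\,\sigma_z$ and $A=g\,\sigma_z\otimes\sigma_z$, with $\beta,g>0$, and let $\sigma_x\psi_0=\psi_0$. Let the readout be the value $X\in\{\pm1\}$ of $\sigma_x$ at time $T$. Put $\theta:=e^{-2\beta T}\tanh\tau$. Then
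\[
\Lambda(\tau X)=\log\cosh\tau+\log(1+\theta)
\]
for small $|\tau|$. The left side is strictly larger than the right side whenever $-\theta/(1+\theta)^2>(2gT)^{-2}$. In particular, $\tau\mapsto\Lambda(\tau X)$ is not real analytic when $g$ is large.
\end{proposition}

\begin{proof}
With $u+iv:=2\int_0^Th\,dt$, solving for $\rho_T$ gives $\nu_z(\pm1)=\frac12(\cosh v\pm e^{-2\beta T}\cos u)$. Hence
\[
\Psi(z)=\log\cosh\tau+\log(\cosh v+\theta\cos u)-\Act(z).
\]
The field $z=0$ is always an instanton, so the first claim follows from Theorem \ref{thm:instanton}(i) and (iii).

On constant fields $\Act=uv/(2gT)$. Under the stated inequality $\theta$ is negative and the Hessian of $\Psi$ in $(u,v)$ is positive definite at the origin. Let $x\ne0$ be a small real constant. For real constants $y$ with $|y|\le|x|$, we have $\Psi(x+iy)>\Psi(0)$ because the origin is a strict local minimum among constant fields. For $|y|>|x|$ the same holds because $\Act<0$ and $\cosh v+\theta\cos u\ge1+\theta$. Also $\Psi(x+iy)\to\infty$ as $|y|\to\infty$. Replacing a general $y\in\kk$ by its time average does not increase $\Psi(x+iy)$. So $\inf_{y\in\kk}\Psi(x+iy)>\Psi(0)$. By (C1) every contour meets $x+i\kk$, which gives $\cc(\Psi)>\Psi(0)$.
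\end{proof}

The second example shows that some condition such as \eqref{eq:N} is needed for the formula.

\begin{proposition}[Failure of the formula without noise]\label{prop:failure}
Let $\Hil=\C^2$, $H=0$, $\psi_0=|0\rangle$, $p:=|1\rangle\langle1|$ and $A=p\otimes\sigma_x+\sigma_x\otimes p$. Let the coupling operators be $\sqrt\beta\,\sigma_x,\sqrt\beta\,\sigma_y,\sqrt\beta\,\sigma_z$, and let the readout be the value of $p$ at time $T$. For $\beta=0$ one has $\mu_N=\delta_0$ almost surely, so the true rate at $\delta_1$ is infinite. The right side of \eqref{eq:rate} at $\delta_1$ is nevertheless finite.
\end{proposition}

\begin{proof}
Here $V_{1,2}=p\pm\sigma_x$ and $g_{1,2}=\pm\frac12$, and \eqref{eq:N} holds when $\beta>0$. The Hamiltonian $H_N=N^{-1}\sum_{j\ne l}p_j\sigma_{x,l}$ annihilates the initial vector, which gives the first claim.

Let $a(t):=\langle1\cdots1|e^{-itH_N}|10\cdots0\rangle$. This entire function satisfies $|a(t)|\le e^{N|t|}$. Its Taylor coefficient of order $N-1$ has modulus
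\[
\frac1{(N-1)!}\prod_{k=1}^{N-1}\frac{k(N-k)}N=\frac{N!}{N^N}\ge e^{-N}.
\]
Cauchy's estimate gives $\max_{|t|=1}|a|\ge e^{-N}$. The two-constants theorem, in a large disc slit along $[0,T]$, then gives $\max_{[0,T]}|a|\ge e^{-CN}$. Since $|a'|\le N$ on $\R$, it follows that $\int_0^T|a|^2dt\ge e^{-C'N}$.

For $0<\beta\le1$, expand the averaged Lindblad evolution in the number of jumps. All terms are positive. Keeping only a single $\sigma_x$ jump of particle $1$ gives
\[
\PP_N(\mu_N=\delta_1)\ge\beta e^{-3\beta NT}\int_0^T|a|^2\,dt.
\]
By Theorem \ref{thm:main}, the rate at $\delta_1$ is at most $C'+3T$ for all these $\beta$. So every contour contains points $z_\beta$ with
\[
\Act(z_\beta)-\log\nu^\beta_{z_\beta}(\{1\})\le C'+3T+1.
\]
On a fixed contour these points are bounded, and hence $\nu^\beta_{z_\beta}(\{1\})$ is bounded below. As $\beta\downarrow0$, $\nu_z^\beta\to\nu_z^0$ uniformly on bounded sets. The right side of \eqref{eq:rate} for $\beta=0$ is therefore at most $C'+3T+1$ at $\delta_1$.
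\end{proof}

\section{Status and further directions}\label{sec:status}

\subsection{The role of the hypotheses}

Theorems \ref{thm:norm} and \ref{thm:main} and parts (i) and (iii) of Theorem \ref{thm:instanton} require only Assumption \ref{ass}. They do not assume that saddle points are unique or nondegenerate. Nondegeneracy is arranged by a small shift in Lemma \ref{lem:generic}, and Proposition \ref{prop:stability} removes the shift. Uniqueness is a hypothesis only in Theorem \ref{thm:instanton}(ii). The span condition in \eqref{eq:N} enters only through the identities of Lemma \ref{lem:phi}(b) and Lemma \ref{lem:structure}(a).

\subsection{Open questions}

\emph{Models outside \eqref{eq:N}.} Closed systems are not covered. Neither is the single-channel model of \cite{Kar} with a general interaction and no further noise. In Proposition \ref{prop:failure} the large deviation principle itself holds trivially, but the rate function is discontinuous as the noise vanishes. We do not know whether the principle holds for every model, or whether a bracket condition on $H$ and the $L_a$ can replace \eqref{eq:N} in the formula.

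\emph{The empirical measure of the conditional states.} Theorem \ref{thm:main} applies to functions of the individual records, such as one-particle filters run on them. It does not give a large deviation principle for the exact marginals $\Gamma_T^{(j)}$, which depend on all the records. Theorem \ref{thm:instanton}(ii) describes them when one instanton dominates; the case of competing instantons is open.

\emph{Long times.} The horizon is fixed throughout. The behaviour of \eqref{eq:rate} as $T\to\infty$ should determine the exponential lifetimes of metastable Hartree--Lindblad states. A proof would need a version of Lemma \ref{lem:lowchaos} that is uniform in the horizon.

\begin{thebibliography}{99}

\bibitem{dBGH} A.\ de Bouard, G.\ Guo and T.\ H\'erouard, \emph{Infinite dimensional mean-field Belavkin equation: well-posedness and derivation}, preprint, arXiv:2507.19231 (2025).

\bibitem{BvHJ} L.\ Bouten, R.\ van Handel and M.\ R.\ James, \emph{An introduction to quantum filtering}, SIAM Journal on Control and Optimization \textbf{46} (2007), 2199--2241.

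\bibitem{CCD} I.\ Carusotto, Y.\ Castin and J.\ Dalibard, \emph{$N$-boson time-dependent problem: a reformulation with stochastic wave functions}, Physical Review A \textbf{63} (2001), 023606.

\bibitem{Cea} M.\ Cea, M.\ Cech, F.\ Carollo, I.\ Lesanovsky and M.\ C.\ Ba\~nuls, \emph{Large deviations and conditioned monitored quantum systems: a tensor network approach}, preprint, arXiv:2603.24225 (2026).

\bibitem{DG} D.\ A.\ Dawson and J.\ G\"artner, \emph{Large deviations from the McKean--Vlasov limit for weakly interacting diffusions}, Stochastics \textbf{20} (1987), 247--308.

\bibitem{DZ} A.\ Dembo and O.\ Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{GJM} S.\ Gammelmark, B.\ Julsgaard and K.\ M{\o}lmer, \emph{Past quantum states of a monitored system}, Physical Review Letters \textbf{111} (2013), 160401.

\bibitem{GL} J.\ P.\ Garrahan and I.\ Lesanovsky, \emph{Thermodynamics of quantum jump trajectories}, Physical Review Letters \textbf{104} (2010), 160601.

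\bibitem{Guo} G.\ Guo, \emph{Propagation of chaos for Belavkin equations beyond pure states}, preprint, arXiv:2606.29557 (2026).

\bibitem{vHG} M.\ van Horssen and M.\ Gu\c{t}\u{a}, \emph{Sanov and central limit theorems for output statistics of quantum Markov chains}, Journal of Mathematical Physics \textbf{56} (2015), 022109.

\bibitem{Kar} S.\ Kar, \emph{A dynamic central limit theorem for mean-field quantum filtering}, preprint, arXiv:2609.13346 (2026).

\bibitem{KRS} K.\ Kirkpatrick, S.\ Rademacher and B.\ Schlein, \emph{A large deviation principle in many-body quantum dynamics}, Annales Henri Poincar\'e \textbf{22} (2021), 2595--2618.

\bibitem{KolLLN} V.\ N.\ Kolokoltsov, \emph{The law of large numbers for quantum stochastic filtering and control of many-particle systems}, Theoretical and Mathematical Physics \textbf{208} (2021), 937--957.

\bibitem{KolSurvey} V.\ N.\ Kolokoltsov, \emph{Quantum filtering and propagation of chaos for open quantum systems, with applications to quantum feedback control and quantum mean-field games}, preprint, arXiv:2607.08507 (2026).

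\bibitem{Milnor} J.\ Milnor, \emph{Morse Theory}, Princeton University Press, 1963.

\bibitem{Nualart} D.\ Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Palais} R.\ S.\ Palais, \emph{Morse theory on Hilbert manifolds}, Topology \textbf{2} (1963), 299--340.

\bibitem{Pham} F.\ Pham, \emph{Vanishing homologies and the $n$ variable saddlepoint method}, Proceedings of Symposia in Pure Mathematics \textbf{40}, Part 2 (1983), 319--333.

\bibitem{RS} S.\ Rademacher and R.\ Seiringer, \emph{Large deviation estimates for weakly interacting bosons}, Journal of Statistical Physics \textbf{188} (2022), article 9.

\bibitem{SBD} L.\ M.\ Sieberer, M.\ Buchhold and S.\ Diehl, \emph{Keldysh field theory for driven open quantum systems}, Reports on Progress in Physics \textbf{79} (2016), 096001.

\bibitem{Viterbo} C.\ Viterbo, \emph{Symplectic topology as the geometry of generating functions}, Mathematische Annalen \textbf{292} (1992), 685--710.

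\end{thebibliography}
\end{document}
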